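\documentclass[12pt]{amsart}

\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\renewcommand{\cite}{\citet}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wb}{\bar w}
\newcommand{\bs}{\beta^*}

\title[Weighted Occupation Time without a Wealth Floor]{Optimal Investment to Minimize Weighted Occupation Time without a Wealth Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which penalties on debt give a non-degenerate investment problem when wealth has no artificial floor. An individual consumes at a constant rate, may not use doubling strategies, and minimizes the expected lifetime integral of $f(\text{debt})$, for an arbitrary non-decreasing $f$ that vanishes only at zero. Suppose that her lifetime is independent of the market and that the riskless asset alone cannot guarantee her consumption. In a Black-Scholes market, the value is then positive if and only if $\int^\infty dz/f(z)<\infty$, whatever the law of the lifetime. The same test holds in a constant-coefficient jump-diffusion market if the risk premium exceeds the mean gain from upward jumps. For a smaller or equal non-negative premium, the test becomes $\liminf_{z\to\infty}f(z)/z>0$. For a Black-Scholes market and an exponential lifetime, we identify the value function, and a second integral test decides whether a positive finite value is attained. If $f$ is also regularly varying, we show that the problems with a floor converge to this one and, when the value is positive and finite, we find the limiting investment rule explicitly at large debts.
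\end{abstract}

\maketitle

\section{Introduction}

We decide when it is meaningful to minimize the time that an individual spends in debt, weighted by the size of the debt. The objective is
\begin{equation}\label{eq:intro}
\E\int_0^{\tau_d} f(W_t^-)\,dt,
\end{equation}
in which $W^-$ is the negative part of wealth, $\tau_d$ is the time of death, and $f$ is non-decreasing.

\cite{by10} introduced this problem in order to advise people who have run out of money. They solve it for $f={\bf 1}_{(0,\infty)}$, a Black-Scholes market, and an exponential lifetime, after stopping the game at a floor $-L$. Their advice depends on this floor in an essential way. As $L\to\infty$, the amount invested at negative wealth tends to infinity and the value tends to zero. They propose general penalties as an extension, and they single out the area below zero, $f(z)=z$. \cite{cy16} study general penalties with a fixed ruin level. \cite{ly20} meet the same obstacle for Parisian ruin, and they either keep the floor or cap the investment. \cite{by09} consider the indicator and linear penalties for wealth at death. None of these papers gives a criterion on $f$ under which the floor can be removed.

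The question matters because an individual has no natural value of $L$. For criteria based on lifetime minimum wealth, the optimal strategy does not depend on the ruin level; see \cite{y04} and \cite{by07}. One would like advice of the same kind from a criterion that counts how long the debt lasts. We obtain three results.

First, suppose that doubling strategies are excluded and that riskless investment cannot guarantee lifetime consumption. In a Black-Scholes market, the infimum of \eqref{eq:intro} is positive if and only if $f$ satisfies Osgood's condition
\begin{equation}\label{eq:osgood}
\int_1^\infty \frac{dz}{f(z)}<\infty.
\end{equation}
This holds for every lifetime independent of the market, and $f$ need be neither convex nor continuous. Thus, the area criterion degenerates, and so does a penalty that grows like $z\log z$, but one that grows like $z\log^2 z$ does not. We prove the test in a jump-diffusion market with bounded random coefficients, provided the risk premium stays uniformly above the mean gain from upward jumps. If the premium is non-negative and never exceeds that gain, then the exact condition is $\liminf_{z\to\infty}f(z)/z>0$, which the area criterion meets.

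Second, in the Black-Scholes market with an exponential lifetime, we solve the problem for every $f$ that satisfies \eqref{eq:osgood}. The value function is infinite or is the critical member of a one-parameter family of solutions of the Hamilton-Jacobi-Bellman (HJB) equation. Define
\begin{equation}\label{eq:K}
K(z)=f(z)\int_z^\infty\frac{du}{f(u)}.
\end{equation}
When the value is positive and finite, it is attained by a strategy that respects the usual budget constraint if and only if
\begin{equation}\label{eq:second}
\int_1^\infty \frac{z\,dz}{K(z)^2}=\infty.
\end{equation}

Third, in the same model and for regularly varying $f$, the values of the problems with a floor converge to our value. If that value is positive and finite, then the strategies converge as well, and the limiting amount invested at a large debt $z$ is asymptotic to $\frac{\mu-r}{\sigma^2}K(z)$. This is the growth-optimal investment of \cite{k56} for a person whose unused credit is $K(z)$. In this sense, the penalty supplies its own credit limit. For the area criterion, the value with a floor tends to zero like $1/\log L$, and we find the constant.

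Our tests differ from those for a penalty imposed at one date. \cite{ab19} show that digital payoffs defeat expected-shortfall limits at a fixed horizon, and \cite{abt20} study limits that are applied to the portfolio at every instant. At a fixed horizon, the relevant scale of integrability is $z\exp(C\sqrt{\log z})$; see \cite{ht18}. A penalty of order $z\log^2z$ can be made negligible at any one date, although it cannot be made negligible over a lifetime.

The paper is arranged as follows. Section \ref{sec:test} sets up the model and proves the first test. Section \ref{sec:opt} constructs the value function, verifies it, and proves the second test. Section \ref{sec:prop} treats finiteness of the value, investment at large debts, and the limit $L\to\infty$. Section \ref{sec:ext} considers penalties on wealth at death and states what remains open.

\section{Minimizing Weighted Occupation Time}\label{sec:test}

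We formulate the problem in Section \ref{sec:model} and state the test in Section \ref{sec:statement}. Its two directions are proved in Sections \ref{sec:zero} and \ref{sec:positive}. Throughout, $C$ denotes a positive constant that may change from line to line.

\subsection{Financial model}\label{sec:model}

Let $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ be a filtration that satisfies the usual conditions. It carries a Brownian motion $B$ and a compensated Poisson random measure $\tilde N$ with intensity $dt\,\nu(d\zeta)$. Here, $\nu$ is a finite measure on $(-1,\infty)$, possibly zero, with
\[
m=\int \zeta^+\,\nu(d\zeta)<\infty.
\]
The riskless asset earns interest at the rate $r>0$, and the price of the risky asset follows
\[
\frac{dS_t}{S_{t-}}=\mu_t\,dt+\sigma_t\,dB_t+\int\zeta\,\tilde N(dt,d\zeta).
\]
The processes $\mu$ and $\sigma$ are predictable and bounded, with $\mu_t\ge r$ and $\sigma_t\ge\sigma_0>0$. Write $b_t=\mu_t-r$ for the risk premium and $dU_t=dS_t/S_{t-}-r\,dt$ for the excess return.

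The individual consumes at the net rate $c>0$. A {\it strategy} is a predictable process $\pi$, the amount held in the risky asset, such that $\int_0^t\pi_s^2\,ds<\infty$ almost surely for each $t$. Her wealth satisfies
\[
dW_t=(rW_t-c)\,dt+\pi_t\,dU_t,\qquad W_0=w\in\R.
\]
The strategy is {\it tame} if, on each finite time interval, $W$ is bounded below by a constant. This is the standard way to exclude doubling; see \cite{dh88}. The constants may depend on the strategy, so tameness does not fix a floor.

A {\it penalty} is a non-decreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f>0$ on $(0,\infty)$. The time of death $\tau_d\in(0,\infty]$ is independent of $\mathcal F_\infty$ and otherwise arbitrary. Define
\begin{equation}\label{eq:V}
J(w,\pi)=\E\int_0^{\tau_d}f(W_t^-)\,dt,\qquad V(w)=\inf_{\pi\text{ tame}}J(w,\pi)\in[0,\infty].
\end{equation}

It is convenient to measure wealth from the safe level $\wb=c/r$. Put
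\[
X_t=\wb-W_t,\qquad Y_t=e^{-rt}X_t,\qquad x=\wb-w,\qquad k(s)=f\big((s-\wb)^+\big).
\]
Then, $f(W_t^-)=k(X_t)$, and $dY_t=-a_t\,dU_t$ with $a_t=e^{-rt}\pi_t$.

Let $\omega\in(0,\infty]$ be the essential supremum of $\tau_d$, and let $w_0=\wb(1-e^{-r\omega})$. If $w\ge w_0$, then $\pi\equiv0$ keeps wealth non-negative until death, so $V(w)=0$.

\subsection{An integral test for $V$}\label{sec:statement}

Consider the following two conditions, each required almost surely for all $t$:
\begin{itemize}
\item[(D)] $b_t\ge m+\eta$ for a constant $\eta>0$;
\item[(J)] $b_t\le m$.
\end{itemize}
When $\mu$ is constant, exactly one of them holds. A Black-Scholes market with $\mu>r$ satisfies (D).

\begin{thm}\label{thm:test}
Let $f$ be a penalty, and let $w<w_0$.
\begin{itemize}
\item[$(i)$] Under {\rm (D)}, $V(w)>0$ if and only if $\int_1^\infty dz/f(z)<\infty$.
\item[$(ii)$] Under {\rm (J)}, $V(w)>0$ if and only if $\liminf_{z\to\infty}f(z)/z>0$.
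\end{itemize}
In either case, if the condition on $f$ fails, then $V$ vanishes on all of $\R$.
\end{thm}

The theorem is the combination of Propositions \ref{prop:zero} and \ref{prop:positive} below. The constant $m$ enters for a simple reason. A very large position repays the debt at the first upward jump, and the rest of that gain does not lower the penalty. A heavily leveraged debtor therefore benefits only from the reduced premium $b_t-m$.

\subsection{Strategies with arbitrarily small cost}\label{sec:zero}

Remove the upward jumps from $U$ by setting $\underline U_t=U_t-\sum_{s\le t}(\Delta U_s)^+$. If $dZ_t=-a_t\,d\underline U_t$ with $a\ge0$, then $Z$ has no downward jumps. For smooth $\varphi$, the drift of $\varphi(Z)$ at $Z_{t-}=z$ and $a_t=a$ is
\begin{equation}\label{eq:genZ}
-(b_t-m)a\varphi'(z)+\tfrac12\sigma_t^2a^2\varphi''(z)+\int_{\zeta<0}\big[\varphi(z-a\zeta)-\varphi(z)+a\zeta\varphi'(z)\big]\nu(d\zeta).
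\end{equation}

\begin{proposition}\label{prop:zero}
Suppose either that $(a)$ condition {\rm (D)} holds and $\int_1^\infty dz/f(z)=\infty$, or that $(b)$ $\liminf_{z\to\infty}f(z)/z=0$. Then, $V\equiv0$.
\end{proposition}

\begin{proof}
For an integer $j\ge0$, let $f_j(z)=f(e^{r(j+1)}z)$. We claim that, for all $\ell,\eps>0$, there is a constant $L$ with the following property. For every $\mathcal F_j$-measurable $Z_j\in[0,\ell]$, there is a bounded predictable $a\ge0$ on $(j,j+1]$ such that
\begin{equation}\label{eq:claim}
0\le Z\le L\ \text{ on }[j,j+1],\qquad \E\int_j^{j+1}f_j(Z_t)\,dt\le\eps.
\end{equation}

Assume the claim, and start from $Z_0=x^+$. Apply it on successive intervals, with error $\eps2^{-j-1}$ on $[j,j+1]$ and with each $L$ serving as the next $\ell$. Use the strategy $\pi_t=e^{rt}a_t$. Because $a\ge0$, we have $Y\le Z$, so $W_t^-\le e^{rt}Z_t$. Hence, $\pi$ is tame and $J(w,\pi)\le\eps$. It remains to prove the claim.

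{\it Case $(a)$.} Let $g(z)=1+\int_z^{z+1}f_j(u)\,du$. This function is non-decreasing and locally Lipschitz, $g\ge f_j$, and $\int_0^\infty dz/g(z)=\infty$. For $L>\ell$ and $0\le z<L$, define
\begin{equation}\label{eq:kelly}
G(z)=\int_z^L\frac{du}{g(u)},\qquad \Phi(z)=\int_0^z\frac{du}{G(u)},\qquad a(z)=\kappa\,g(z)G(z),
\end{equation}
in which $\kappa\in(0,1/2]$ will be chosen below. The function $a$ is Lipschitz, and $0\le a(z)\le\kappa(L-z)$.

Take $a_t=a(Z_{t-})$ until $Z$ reaches $0$, and take $a_t=0$ afterwards. The process $L-Z$ is a positive multiple of the stochastic exponential of a semimartingale whose jumps exceed $-1$. Therefore, $Z$ stays in $[0,L)$.

We have $a\Phi'=\kappa g$ and $a^2\Phi''=\kappa^2g$. Because $g$ is non-decreasing, $G(z+sg(z)G(z))\ge(1-s)G(z)$ for $0\le s<1$. Integrating in $s$ gives
\[
\Phi\big(z+sg(z)G(z)\big)-\Phi(z)\le-g(z)\log(1-s)\le g(z)(s+s^2),\qquad 0\le s\le 1/2.
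\]
Use this with $s=\kappa|\zeta|$. Expression \eqref{eq:genZ} for $\varphi=\Phi$ is then at most
\[
g(z)\Big[-\kappa\eta+\kappa^2\big(\tfrac12\sigma_t^2+\nu((-1,0))\big)\Big]\le-\tfrac12\kappa\eta\,g(z),
\]
if $\kappa$ is small enough. The choice of $\kappa$ does not depend on $L$. Since $\Phi\ge0$ and $f_j(0)=0$, It\^o's formula and localization yield
\[
\tfrac12\kappa\eta\;\E\int_j^{j+1}f_j(Z_t)\,dt\le\Phi(\ell)\le\ell\Big/\int_\ell^L\frac{du}{g(u)}.
\]
The right side tends to $0$ as $L\to\infty$, which proves \eqref{eq:claim}.

{\it Case $(b)$.} Let $\Lambda>\ell$. Take $a_t=\Lambda$ until the time $\tau$ at which $Z$ first lies outside $(0,\Lambda)$, with $\tau$ capped at $j+1$, and take $a_t=0$ afterwards. Then, $0\le Z\le L:=2\Lambda$.

Let $\varphi(z)=1-e^{-Az/\Lambda}$ with $A=2(m+1)/\sigma_0^2$. By concavity, the integral in \eqref{eq:genZ} is non-positive, so \eqref{eq:genZ} is at most $-Ae^{-A}$ before $\tau$. Hence,
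\[
\E\,\varphi(Z_\tau)+Ae^{-A}\,\E(\tau-j)\le A\ell/\Lambda.
\]
It follows that
\[
\E\int_j^{j+1}f_j(Z_t)\,dt\le f_j(2\Lambda)\big[\E(\tau-j)+\P(Z_\tau\ge\Lambda)\big]\le C\ell\,\frac{f_j(2\Lambda)}{\Lambda}.
\]
The right side tends to $0$ along a sequence $\Lambda\to\infty$.
\end{proof}

For constant $g$, the rule in \eqref{eq:kelly} invests a fixed fraction of the unused credit $L-z$. Proportional investment of this kind is the classical way to reach a goal quickly; see \cite{hops87}. The factor $gG$ adapts it to a cost that grows with the debt.

\subsection{A lower bound for all tame strategies}\label{sec:positive}

\begin{proposition}\label{prop:positive}
Suppose either that $(a)$ $\int_1^\infty dz/f(z)<\infty$, or that $(b)$ condition {\rm (J)} holds and $\liminf_{z\to\infty}f(z)/z>0$. Then, $V(w)>0$ for all $w<w_0$.
\end{proposition}

\begin{proof}
Because $x>\wb e^{-r\omega}$, we can choose $0<T_0<T<\omega$ such that $z_0:=\wb e^{-rT_0}<x$. Fix $z_1\in(z_0,x)$. Since $W_t^-=(e^{rt}Y_t-\wb)^+$,
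\begin{equation}\label{eq:compare}
f(W_t^-)\ge k(Y_t)\ \text{ for }t\ge0,\qquad f(W_t^-)\ge f\big((Y_t-z_0)^+\big)\ \text{ for }t\ge T_0.
\end{equation}
The generator of $Y$ is
\[
\mathcal L^a_t\Psi(z)=-b_ta\Psi'(z)+\tfrac12\sigma_t^2a^2\Psi''(z)+\int\big[\Psi(z-a\zeta)-\Psi(z)+a\zeta\Psi'(z)\big]\nu(d\zeta).
\]
We will construct a convex function $\Psi$ with a locally Lipschitz derivative. It will vanish on $(-\infty,z_1]$, be positive on $(z_1,\infty)$, and satisfy
\begin{equation}\label{eq:Psi}
\mathcal L_t^a\Psi(z)\ge-C\big(\Psi(z)+k(z)\big),\qquad \Psi(z)\le Cf\big((z-z_0)^+\big),
\end{equation}
for all $t$, $a$, and $z$.

Suppose that we have such a function. Let $\pi$ be tame, and put $J_T=\E\int_0^Tf(W_t^-)\,dt$. The process $e^{Ct}\Psi(Y_t)+C\int_0^te^{Cs}k(Y_s)\,ds$ is a local submartingale. It is bounded on $[0,T]$, so it is a submartingale there. By \eqref{eq:compare},
\[
\Psi(x)\le e^{CT}\big(\E\,\Psi(Y_t)+CJ_T\big),\qquad t\le T.
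\]
Average over $t\in[T_0,T]$, and use the second inequalities in \eqref{eq:compare} and \eqref{eq:Psi}. We obtain $\Psi(x)\le CJ_T$ with a constant that does not depend on $\pi$. Since $J(w,\pi)\ge\P(\tau_d>T)J_T$, it follows that $V(w)>0$.

We now construct $\Psi$. For $z\le z_1$, \eqref{eq:Psi} follows from convexity. For $z>z_1$, write $s=z-z_1$. Wherever $\Psi''>0$, we may drop the non-negative jump integral and minimize over $a$ to get
\begin{equation}\label{eq:square}
\mathcal L_t^a\Psi\ge-C(\Psi')^2/\Psi''.
\end{equation}

{\it Case $(a)$.} Let $g=1+k$, so that $\int_0^\infty du/g(u)<\infty$. Define $\Psi$ on $(z_1,\infty)$ by
\[
\frac1{\Psi'(z)}=\frac1s\left(1+\int_0^\infty\frac{\min(s,u)}{g(u)}\,du\right).
\]
Differentiation and the monotonicity of $g$ give
\[
\frac{\Psi'(z)^2}{\Psi''(z)}=\frac{s^2}{1+\int_0^su\,du/g(u)}\le\min\big(s^2,2g(s)\big)\le2\min(s^2,1)+2k(z).
\]
Also, $\Psi'(z)\ge s/(1+Cs)$, so $\min(s^2,1)\le C\Psi(z)$. With \eqref{eq:square}, this proves the first inequality in \eqref{eq:Psi}. For the second, note that
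\[
\Psi(z)\le s\Psi'(z)\le2g(s)\le2\left(1+\frac1{f(z_1-z_0)}\right)f(z-z_0).
\]

{\it Case $(b)$.} Let $\Psi(z)=s^2$ for $0<s<1$, and let $\Psi(z)=2s-1$ for $s\ge1$. The second inequality in \eqref{eq:Psi} holds because $f(u)/u$ is bounded away from zero on $[z_1-z_0,\infty)$. For $s<1$, the first follows from \eqref{eq:square}. For $s\ge1$ and $a\le0$, we have $\mathcal L_t^a\Psi\ge0$. For $s\ge1$ and $a>0$, keep only the upward jumps and use $\Psi\ge0$ to obtain
\[
\mathcal L_t^a\Psi(z)\ge-2b_ta+\int_{\zeta>0}\big[2a\zeta-\Psi(z)\big]\nu(d\zeta)\ge-\nu\big((0,\infty)\big)\Psi(z).
\]
The last step uses (J).
\end{proof}

\section{The Value Function and the Optimal Investment Strategy}\label{sec:opt}

In this section and the next, we use the model of \cite{by10}. That is, $\nu=0$, the coefficients $\mu>r$ and $\sigma$ are constant, $\mathbb F$ is the augmented filtration of $B$, and $\tau_d$ is exponential with rate $\la>0$. In Section \ref{sec:family}, we construct a family of solutions of the HJB equation, and in Section \ref{sec:critical}, we select one of them. Section \ref{sec:verf} verifies that it is the value function, and Section \ref{sec:attain} decides whether the infimum is attained.

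Let $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$. Let $p$ be the unique number in $(1,\infty)$ such that
\begin{equation}\label{eq:p}
rp-\la=\frac{\delta p}{p-1}.
\end{equation}
This is the exponent of the minimum probability of lifetime ruin in \cite{y04}. We now have
\[
dX_t=(rX_t-\theta\sigma\pi_t)\,dt-\sigma\pi_t\,dB_t,\qquad J(w,\pi)=\E\int_0^\infty e^{-\la t}k(X_t)\,dt.
\]

\subsection{A family of solutions of the HJB equation}\label{sec:family}

For an increasing convex function $v$ of $x>0$, the HJB equation is $\la v=k+rxv'-\delta(v')^2/v''$. Write it as
\begin{equation}\label{eq:ode}
v'=y,\qquad y'=\frac{\delta y^2}{D}=\frac yR,\qquad\text{in which}\quad D=k+rxy-\la v,\quad R=\frac{D}{\delta y}.
\end{equation}
For $\beta>0$, set $v_\beta(x)=\beta(x^+)^p$ on $(-\infty,\wb]$. By \eqref{eq:p}, this solves \eqref{eq:ode} on $(0,\wb]$ with $R=x/(p-1)$. Continue $v_\beta$ to the right by solving \eqref{eq:ode}, with $y$ locally absolutely continuous. We denote the associated functions by $y_\beta$, $D_\beta$, and $R_\beta$, and we omit the subscript when it is clear.

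\begin{lemma}\label{lem:family}
For every penalty $f$ and every $\beta>0$, the solution exists on $(0,\infty)$ and has the following properties, with constants that depend only on $r$, $\la$, and $\delta$.
\begin{itemize}
\item[$(a)$] $\dfrac{x}{p-1}\le R\le\dfrac{x}{p-1}+\dfrac{k}{\delta y}$, and $R+Cx$ is non-decreasing.
\item[$(b)$] $xy/p\le v\le xy$, $\;|D-k|\le Cxy$, and $k\le CD$.
\item[$(c)$] $x^{1-p}y(x)$ is non-increasing, with a limit $\ell_\beta\ge0$ at infinity, and
\[
x^{1-p}y(x)\le x_1^{1-p}y(x_1)+C\int_x^{x_1}k(s)s^{-p-1}\,ds,\qquad 0<x<x_1.
\]
\item[$(d)$] $v_\beta(x)$ and $y_\beta(x)$ are continuous in $\beta$, and $y_{\alpha\beta}\ge\alpha y_\beta$ for $\alpha>1$.
\end{itemize}
\end{lemma}

\begin{proof}
Because $k$ is non-decreasing and locally bounded, the system is locally Lipschitz in $(v,y)$ to the right of any point at which $D>0$. Thus, it has a unique local forward solution. On the maximal interval,
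\begin{equation}\label{eq:dR}
\delta\,dR=\frac{dk}{y}+\Big(r-\la-\delta+\frac{rx}{R}\Big)dx.
\end{equation}
By \eqref{eq:p}, $r-\la-\delta+r(p-1)=\delta/(p-1)$. Hence, $R-x/(p-1)$ has only upward jumps and is non-decreasing on any interval on which it is negative. It starts at zero, so it stays non-negative. Consequently, $D\ge\delta xy/(p-1)$ and $y'\le(p-1)y/x$, and the solution is global. Equation \eqref{eq:dR} also shows that $R+Cx$ is non-decreasing.

Define $n=y(p-1-x/R)\ge0$ and $\chi=v-xy/p$. Direct substitution, together with \eqref{eq:p}, gives
\begin{equation}\label{eq:identities}
\chi(x)=\frac1p\int_0^xn(s)\,ds,\qquad (x^{1-p}y)'=-x^{-p}n,\qquad k=\la\chi+\frac{\delta Rn}{p-1}.
\end{equation}
In particular, $\chi\ge0$ and $Rn\le(p-1)k/\delta$. The upper bound in $(a)$ follows because $R-x/(p-1)=Rn/((p-1)y)$. Also, $n\le(p-1)^2k/(\delta x)$, which proves $(c)$. Convexity gives $v\le xy$. The rest of $(b)$ follows from $\chi\ge0$, the definition of $D$, and $xy\le(p-1)D/\delta$.

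Continuity in $\beta$ follows from Gronwall's inequality, since $D$ is locally bounded away from zero, uniformly for $\beta$ in compact sets. Finally, let $(v_1,y_1,D_1)$ be the solution for $\alpha\beta$, and let $(v_2,y_2,D_2)=\alpha(v_\beta,y_\beta,D_\beta)$. The difference $d=v_1-v_2$ satisfies $d(\wb)=d'(\wb)=0$ and
\[
d''=\frac{\delta(y_1+y_2)}{D_1}\,d'+\frac{\delta y_2^2}{D_1D_2}\big[(\alpha-1)k-rxd'+\la d\big].
\]
An integrating factor removes the terms in $d'$. What remains is a Volterra equation for $d'$ with a non-negative kernel and a non-negative source. Hence, $d'\ge0$.
\end{proof}

\subsection{The critical solution}\label{sec:critical}

A floor would select $\beta$ through a boundary condition. Without one, we select it by the growth of $y_\beta$. Assume \eqref{eq:osgood}, and define for $x>\wb$
\[
F(x)=\int_x^\infty\frac{ds}{k(s)},\qquad \rho(x)=k(x)F(x)=K(x-\wb).
\]
For large $x$, we have $x/k(x)\le2F(x/2)$, so $x=o(k(x))$. Also, $d\rho=F\,dk-dx$, so $\rho+x$ is non-decreasing.

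From \eqref{eq:ode}, $(1/y)'=-\delta/D$. Therefore, if $y$ is unbounded, then
\begin{equation}\label{eq:invy}
\frac1{y(x)}=\delta\int_x^\infty\frac{ds}{D(s)}\le CF(x).
\end{equation}
By Lemma \ref{lem:family}$(b)$, the conditions $xy/k\to0$ and $R/x\to\infty$ are equivalent, and they imply $D\sim k$. Thus, as $x\to\infty$,
\begin{equation}\label{eq:slow}
y\text{ unbounded and }R/x\to\infty\quad\Longrightarrow\quad y\sim\frac1{\delta F}\ \text{ and }\ R\sim\rho.
\end{equation}

\begin{lemma}\label{lem:critical}
Assume \eqref{eq:osgood}.
\begin{itemize}
\item[$(i)$] There is a $\bs\in(0,\infty]$ such that $y_\beta$ is bounded if and only if $\beta<\bs$.
\item[$(ii)$] If $\rho/x\to\infty$, then $\bs<\infty$, $y_{\bs}\sim1/(\delta F)$, and $R_{\bs}\sim\rho$.
\item[$(iii)$] Suppose $\bs<\infty$. The integral $\int_1^\infty xR_\beta^{-2}\,dx$ diverges for every $\beta>\bs$. For $\beta=\bs$, it diverges if and only if \eqref{eq:second} holds.
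\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Given $A>0$, choose $x_A>\wb$ such that $4\delta AF(x_A)\le1$ and $4\la Ax\le k(x)$ for $x\ge x_A$. Suppose $y(x_A)<A$. To the right of $x_A$, as long as $y\le2A$, we have $D\ge k-\la xy\ge k/2$, and therefore
\[
\frac1{y(x)}\ge\frac1{y(x_A)}-2\delta F(x_A)>\frac1{2A}.
\]
Thus, $y<2A$ everywhere. Since $y_\beta\le p\beta x^{p-1}$, this shows that $y_\beta$ is bounded for small $\beta$. Taking $A>\sup y_\beta$ and using continuity in $\beta$ shows that the set of such $\beta$ is open. It is an interval by Lemma \ref{lem:family}$(d)$.

$(ii)$ Choose $x_0>\wb$ such that $x/(p-1)\le\rho/2$ for $x\ge x_0$, and put $u=1/(\delta Fy)$. On $[x_0,\infty)$, Lemma \ref{lem:family}$(a)$ gives
\[
(\log u)'=\frac1\rho-\frac1R,\qquad R\le\Big(\frac12+u\Big)\rho.
\]
If $u(x_1)<1/2$ at some $x_1\ge x_0$, then $u$ decreases from $x_1$ on. Then $y$ is unbounded, so $\beta\ge\bs$. This happens with $x_1=x_0$ for large $\beta$, because $y_\beta(x_0)\ge p\beta\wb^{p-1}$. Hence, $\bs<\infty$. It cannot happen at $\beta=\bs$, for it would then happen at slightly smaller $\beta$. Thus, at $\bs$, we have $u\ge1/2$ on $[x_0,\infty)$, and $xy/k=x/(\delta\rho u)\to0$. Now apply \eqref{eq:slow}.

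$(iii)$ If $Q>0$ and $Q+Cx$ is non-decreasing, then
\[
\int_{x/2}^x\frac{s\,ds}{Q(s)^2}\ge\frac{3x^2}{8\,(Q(x)+Cx)^2}.
\]
Hence, $\int^\infty xQ^{-2}\,dx<\infty$ implies $Q/x\to\infty$. This applies to $Q=R_\beta$ and to $Q=\rho$.

Suppose that $\beta\ge\bs$ and $\int^\infty xR_\beta^{-2}\,dx<\infty$. By \eqref{eq:slow}, $y_\beta\sim1/(\delta F)$ and $R_\beta\sim\rho$. Thus, \eqref{eq:second} fails, and $(ii)$ gives $y_\beta\sim y_{\bs}$. Since $y_\beta\ge(\beta/\bs)y_{\bs}$, we must have $\beta=\bs$. Conversely, if \eqref{eq:second} fails, then $\rho/x\to\infty$. By $(ii)$, $R_{\bs}\sim\rho$, so the integral converges at $\bs$.
\end{proof}

\subsection{Verification theorem for $V$}\label{sec:verf}

Tame strategies form too small a class in which to look for a minimizer. Let $H_t=\exp(-(r+\delta)t-\theta B_t)$ be the state-price density. For every strategy,
\begin{equation}\label{eq:HX}
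d(H_tX_t)=-H_t(\sigma\pi_t+\theta X_t)\,dB_t.
\end{equation}
Call $\pi$ {\it admissible} if $HX$ is a submartingale. Equivalently, $H_tW_t+c\int_0^tH_s\,ds$ is a supermartingale, which is the usual budget constraint. A tame strategy is admissible. Indeed, on a finite interval, $H_t(\Lambda e^{rt}-X_t)$ is a non-negative local martingale for a large constant $\Lambda$. In the other direction, a little extra capital makes any admissible strategy tame.

\begin{lemma}\label{lem:tame}
Let $X$ arise from an admissible strategy, and let $\eps>0$. There is a non-negative martingale $M$ with $M_0=\eps$ such that $X^\eps=X-M/H$ arises from a tame strategy with initial wealth $w+\eps$.
\end{lemma}

\begin{proof}
Choose $\Lambda_j>0$ such that $\xi=\sum_{j\ge1}H_j(X_j-\Lambda_j)^+$ has mean at most $\eps$. Let $M_t=\E[\xi\,|\,\mathcal F_t]+\eps-\E\xi$. By martingale representation and \eqref{eq:HX}, $X^\eps$ arises from a strategy. For $t\le j$, the submartingale property gives
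\[
H_tX^\eps_t\le\E\big[H_j\min(X_j,\Lambda_j)\,\big|\,\mathcal F_t\big]\le\Lambda_jH_t.\qedhere
\]
\end{proof}

For $x>0$, let $\pi^\beta$ be the feedback strategy $\pi_t=\frac{\mu-r}{\sigma^2}R_\beta(X_t)$. It leads to the equation
\begin{equation}\label{eq:sde}
dX_t=\big(rX_t-\theta^2R_\beta(X_t)\big)dt-\theta R_\beta(X_t)\,dB_t,\qquad X_0=x.
\end{equation}
The criterion in the next lemma is that of \cite{ds02}, adjusted for interest.

\begin{lemma}\label{lem:feedback}
Equation \eqref{eq:sde} has a pathwise unique strong solution, which stays in $(0,\infty)$. The strategy $\pi^\beta$ is admissible if and only if $\int_1^\infty xR_\beta^{-2}\,dx=\infty$.
\end{lemma}

\begin{proof}
On compact subsets of $(0,\infty)$, the drift is bounded, and the diffusion coefficient has bounded variation and is bounded away from zero. These conditions give weak existence and, by \cite{n72}, pathwise uniqueness. Hence, there is a unique strong solution up to exit from $(0,\infty)$. Below $\wb$, it is a geometric Brownian motion, so it does not reach $0$. It does not explode because $HX$ is a non-negative local martingale.

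It follows that $\pi^\beta$ is admissible exactly when the stochastic exponential $HX/x$ is a martingale. Since $X$ does not exit $(0,\infty)$, this holds if and only if the diffusion with the Girsanov-transformed drift,
\[
d\hat X_t=\big(r\hat X_t+\theta^2R(\hat X_t)^2/\hat X_t\big)dt-\theta R(\hat X_t)\,dB_t,
\]
does not exit $(0,\infty)$ in finite time; see \cite{mu12}. Near $0$, $\hat X$ is again a geometric Brownian motion. By Feller's test, it can reach infinity in finite time if and only if
\[
\int_1^\infty\frac1{R(z)^2}\int_z^\infty\Big(\frac zu\Big)^2\exp\Big(-\frac r\delta\int_z^u\frac{s\,ds}{R(s)^2}\Big)du\,dz<\infty.
\]
Because $R(s)\ge s/(p-1)$, the exponential lies between $(z/u)^C$ and $1$. The inner integral therefore lies between $z/(1+C)$ and $z$.
\end{proof}

For any strategy, define the non-decreasing process
\[
\Gamma_t^\beta=\frac12\int_0^te^{-\la s}\,{\bf 1}_{\{X_s>0\}}\,\frac{y_\beta(X_s)}{R_\beta(X_s)}\,\big(\sigma\pi_s-\theta R_\beta(X_s)\big)^2ds.
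\]
The derivative of $v_\beta$ is locally absolutely continuous on $\R$. The It\^o-Tanaka and occupation density formulas, together with \eqref{eq:ode}, give
\begin{equation}\label{eq:ito}
e^{-\la t}v_\beta(X_t)+\int_0^te^{-\la s}k(X_s)\,ds=v_\beta(x)+\Gamma^\beta_t+\text{a local martingale starting at }0.
\end{equation}
Under $\pi^\beta$, we have $\Gamma^\beta=0$, and the left side is a non-negative local martingale. Hence,
\begin{equation}\label{eq:upper}
J(w,\pi^\beta)\le v_\beta(x).
\end{equation}

\begin{thm}\label{thm:verf}
Assume \eqref{eq:osgood}, and let $w<c/r$. The infimum of $J(w,\pi)$ over admissible strategies equals $V(w)$. If $\bs=\infty$, then $V(w)=\infty$. If $\bs<\infty$, then
\[
V(w)=v_{\bs}(c/r-w),
\]
and every admissible strategy satisfies
\begin{equation}\label{eq:gap}
J(w,\pi)\ge V(w)+\E\,\Gamma^{\bs}_\infty.
\end{equation}
\end{thm}

\begin{proof}
Let $\beta<\bs$, and first let $\pi$ be a tame strategy of finite cost. Since $y_\beta$ is bounded and $x=o(k(x))$, we have $v_\beta\le C(1+k)$. Hence, $e^{-\la t}\E\,v_\beta(X_t)$ is integrable in $t$, and it tends to $0$ along a sequence $t_j\to\infty$. The left side of \eqref{eq:ito} is bounded on finite intervals, so it is a submartingale. Optional sampling between a bounded stopping time $\tau$ and $t_j$ gives, in the limit,
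\begin{equation}\label{eq:tail}
\E\big[e^{-\la\tau}v_\beta(X_\tau)\big]\le\E\int_\tau^\infty e^{-\la t}k(X_t)\,dt.
\end{equation}

Now let $\pi$ be admissible and of finite cost. Apply \eqref{eq:tail} to the process $X^\eps\le X$ of Lemma \ref{lem:tame}. Since $\E M_\tau=\eps$, we have $X^\eps_\tau\to X_\tau$ in probability as $\eps\to0$. By Fatou's lemma, \eqref{eq:tail} holds for $X$.

If $\bs=\infty$, then take $\tau=0$ and let $\beta\to\infty$ to see that no admissible strategy has finite cost. If $\bs<\infty$, then \eqref{eq:tail} holds at $\bs$ by monotone convergence. Take bounded stopping times $\tau_j\uparrow\infty$ that localize \eqref{eq:ito} at $\bs$. Then,
\[
J(w,\pi)\ge\E\Big[\int_0^{\tau_j}e^{-\la t}k(X_t)\,dt+e^{-\la\tau_j}v_{\bs}(X_{\tau_j})\Big]=v_{\bs}(x)+\E\,\Gamma^{\bs}_{\tau_j}.
\]
Let $j\to\infty$ to obtain $J(w,\pi)\ge v_{\bs}(x)+\E\,\Gamma_\infty^{\bs}$.

It remains to show that $V(w)\le v_{\bs}(x)$. For $\beta>\bs$, the strategy $\pi^\beta$ is admissible by Lemmas \ref{lem:critical}$(iii)$ and \ref{lem:feedback}. Start it from wealth $w-\eps$, and apply Lemma \ref{lem:tame} and \eqref{eq:upper}. This gives $V(w)\le v_\beta(x+\eps)$. Let $\eps\downarrow0$ and $\beta\downarrow\bs$.
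\end{proof}

\subsection{Existence of an optimal strategy}\label{sec:attain}

By Theorems \ref{thm:test} and \ref{thm:verf}, whether $V(w)$ is zero, positive and finite, or infinite does not depend on $w<c/r$. In the second case, we write $0<V<\infty$ and define
\begin{equation}\label{eq:pistar}
\pi^*(w)=\frac{\mu-r}{\sigma^2}\,R_{\bs}(c/r-w),\qquad w<c/r.
\end{equation}

\begin{thm}\label{thm:attain}
Let $f$ be a penalty for which $0<V<\infty$, and let $w<c/r$. An optimal admissible strategy exists if and only if
\[
\int_1^\infty\frac{z\,dz}{K(z)^2}=\infty.
\]
When it exists, it is unique up to $dt\otimes d\P$-null sets and is given by the feedback rule \eqref{eq:pistar}.
\end{thm}

\begin{proof}
If $\pi$ is admissible and optimal, then \eqref{eq:gap} forces $\Gamma^{\bs}\equiv0$. Thus, $X$ solves \eqref{eq:sde} with $\beta=\bs$ until it reaches $0$. By Lemma \ref{lem:feedback}, it never reaches $0$, and $\pi=\pi^{\bs}$. Conversely, if $\pi^{\bs}$ is admissible, then it is optimal by \eqref{eq:upper}. By Lemmas \ref{lem:feedback} and \ref{lem:critical}$(iii)$, it is admissible exactly when \eqref{eq:second} holds.
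\end{proof}

\begin{remark}
The rule $\pi^*$ describes good strategies even when \eqref{eq:second} fails. By \eqref{eq:gap}, every minimizing sequence approaches it in the weighted mean square $\E\,\Gamma^{\bs}_\infty$. Moreover, the admissible rules $\pi^\beta$ form a minimizing family and converge to it pointwise as $\beta\downarrow\bs$. The limit itself violates the budget constraint, because $HX$ is then a strict local martingale.
\end{remark}

\section{Properties of the Value Function and the Investment Strategy}\label{sec:prop}

Three questions remain in the model of Section \ref{sec:opt}.
\begin{enumerate}
\item For which penalties is $V$ finite?
\item How much should a person with a large debt invest?
\item Do the problems with a floor at $-L$ converge to the problem without one?
\end{enumerate}
We answer them when $f$ is regularly varying with some index $q$, that is, when $f(sz)/f(z)\to s^q$ as $z\to\infty$ for each $s>0$. We use the following facts from Chapter 1 of \cite{bgt87}. The convergence is locally uniform in $s$. If $q<p$, then $\int_x^\infty k(s)s^{-p-1}\,ds\sim k(x)x^{-p}/(p-q)$. If $q>1$, then $\rho\sim x/(q-1)$. If $q=1$ and \eqref{eq:osgood} holds, then $\rho/x\to\infty$. If $q=1$ and \eqref{eq:osgood} fails, then $z/f(z)=o\big(\int_1^zdu/f(u)\big)$.

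In particular, Lemma \ref{lem:family}$(c)$ shows that
\begin{equation}\label{eq:ellzero}
q<p\ \text{ and }\ \ell_\beta=0\quad\Longrightarrow\quad xy_\beta\le Ck\ \text{ and }\ D_\beta\le Ck\ \text{ for large }x.
\end{equation}

\subsection{Finiteness of $V$}

\begin{proposition}\label{prop:finite}
If $\int_1^\infty f(z)z^{-p-1}\,dz<\infty$, then $V$ is finite. The converse holds if \eqref{eq:osgood} holds and $K(z)=O(z)$. In particular, the two conditions are equivalent for regularly varying $f$.
\end{proposition}

\begin{proof}
Suppose that the integral converges. We may assume \eqref{eq:osgood}, since otherwise $V\equiv0$. For $\beta<\bs$, we have $\ell_\beta=0$, so
\begin{equation}\label{eq:ybound}
x^{1-p}y_\beta(x)\le C\int_x^\infty k(s)s^{-p-1}\,ds.
\end{equation}
At $x=\wb$, the left side is $p\beta$. Hence, $\bs<\infty$. For later use, \eqref{eq:ybound} extends to $\bs$ by continuity, so $\ell_{\bs}=0$.

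For the converse, take $\beta=\bs<\infty$. By Lemma \ref{lem:family}$(a)$ and \eqref{eq:invy}, $R\le x/(p-1)+C\rho\le Cx$ for large $x$. Then, \eqref{eq:identities} gives $k\le\la\chi+Cxn$ for large $x$. It also gives
\[
p^2\int_0^\infty\chi\,x^{-p-1}\,dx=\int_0^\infty n\,x^{-p}\,dx\le p\bs.
\]
Thus, $\int^\infty k\,x^{-p-1}\,dx<\infty$.

Finally, let $f$ be regularly varying. If $q\le1$, then the integral converges and $V$ is finite. If $q>1$, then \eqref{eq:osgood} holds and $K(z)=O(z)$.
\end{proof}

The three tests give the following classification for $w<c/r$.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
$f(z)$ for large $z$ & Conclusion\\ \hline
$z^q$, $0\le q\le1$; \quad $z(\log z)^\alpha$, $\alpha\le1$ & $V=0$\\
$z(\log z)^\alpha$, $\alpha>1$; \quad $ze^{(\log z)^\alpha}$, $0<\alpha<\frac12$ & $0<V<\infty$, not attained\\
$ze^{(\log z)^\alpha}$, $\frac12\le\alpha<1$; \quad $z^q$, $1<q<p$ & $0<V<\infty$, attained by $\pi^*$\\
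$z^q$, $q\ge p$ & $V=\infty$
\end{tabular}
\end{center}
\medskip

\subsection{Investment at large debts}

For $0\le w<c/r$, the rule $\pi^*$ equals the ruin-minimizing rule $\frac{\mu-r}{\sigma^2}\frac{c/r-w}{p-1}$ of \cite{y04}. For $w<0$, it is at least as large, by Lemma \ref{lem:family}$(a)$. \cite{by10} obtain the corresponding comparison for the indicator penalty with a floor. The next proposition gives the size of $\pi^*$ far below zero.

\begin{proposition}\label{prop:kelly}
If $f$ is regularly varying and $0<V<\infty$, then
\[
\pi^*(-z)\sim\frac{\mu-r}{\sigma^2}\,f(z)\int_z^\infty\frac{du}{f(u)}\qquad\text{as }z\to\infty.
\]
\end{proposition}

\begin{proof}
We must show that $R_{\bs}\sim\rho$. The assumptions imply $1\le q\le p$. For $q=1$, this is Lemma \ref{lem:critical}$(ii)$. Let $1<q\le p$, and put
\[
\gamma=\la-rq+\frac{\delta q}{q-1}.
\]
By \eqref{eq:p}, $\gamma>0$ if $q<p$, and $\gamma=0$ if $q=p$.

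Take any $\beta\ge\bs$. Let $A_-$ and $A_+$ be the lower and upper limits of $v/k$ at infinity. By \eqref{eq:invy}, $v\ge xy/p\ge x/(CF)$, so $A_->0$. We claim that
\begin{equation}\label{eq:Apm}
\gamma A_-\ge1\ \text{ if }A_-<\infty,\qquad \gamma A_+\le1\ \text{ if }A_+<\infty.
\end{equation}

Let $A$ be one of these limits, assumed finite. Choose $s_j\to\infty$ with $v(s_j)/k(s_j)\to A$, and put $v_j(x)=v(s_jx)/k(s_j)$. Then, $v_j$ solves \eqref{eq:ode} with $k$ replaced by $k(s_jx)/k(s_j)$. Moreover,
\[
1\le xv_j'/v_j\le p,\qquad 0\le xv_j''\le(p-1)v_j'.
\]
A subsequence therefore converges in $C^1_{\rm loc}(0,\infty)$ to a function $\phi$ with $\phi'>0$. The denominators in \eqref{eq:ode} are at least $\delta xv_j'/(p-1)$, so we can pass to the limit in the equation. Thus, $\phi$ is $C^2$, $\phi''>0$, and
\[
\la\phi=x^q+rx\phi'-\delta(\phi')^2/\phi''.
\]
If $A=A_-$, then $\phi\ge Ax^q$, with equality at $x=1$. Hence, $\phi'(1)=qA$ and $\phi''(1)\ge q(q-1)A$, and the equation at $x=1$ gives $\gamma A\ge1$. If $A=A_+$, the inequalities are reversed. This proves \eqref{eq:Apm}.

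If $q=p$, then \eqref{eq:Apm} forces
\begin{equation}\label{eq:qp}
v_\beta/k\to\infty\qquad\text{for all }\beta\ge\bs.
\end{equation}
Thus, $k/(xy)\to0$, and Lemma \ref{lem:family}$(a)$ gives $R\sim x/(p-1)\sim\rho$.

If $q<p$, then \eqref{eq:ellzero} and \eqref{eq:Apm} give
\begin{equation}\label{eq:qless}
v_\beta\sim k/\gamma\qquad\text{whenever }\beta\ge\bs\text{ and }\ell_\beta=0.
\end{equation}
This applies to $\bs$ by the proof of Proposition \ref{prop:finite}. Along any sequence $s_j\to\infty$, the only possible limit $\phi$ is now $x^q/\gamma$, so $xy/k\to q/\gamma$. Therefore,
\[
\frac Rx=\frac{k+rxy-\la v}{\delta xy}\longrightarrow\frac{\gamma+rq-\la}{\delta q}=\frac1{q-1}.\qedhere
\]
\end{proof}

Thus, as long as the value is finite, the leading term of the advice to a deeply indebted person involves neither her hazard rate nor her rate of consumption. It depends only on the ratio $(\mu-r)/\sigma^2$ and on the penalty.

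\subsection{Removing the floor}

Let $\tau_L=\inf\{t\ge0:W_t\le-L\}$. For $w>-L$, the problem proposed in Section 4.2 of \cite{by10} is, in our notation,
\[
M_L(w)=\inf_\pi\E\left[\int_0^{\tau_L}e^{-\la t}f(W_t^-)\,dt+e^{-\la\tau_L}\frac{f(L)}\la\right],
\]
with the infimum taken over all strategies.

Put $x_L=\wb+L$. By Lemma \ref{lem:family}, $v_\beta(x_L)$ increases continuously from $0$ to $\infty$ with $\beta$. Hence, there is a unique $\beta_L$ such that
\begin{equation}\label{eq:betaL}
v_{\beta_L}(x_L)=k(x_L)/\la.
\end{equation}
The left side of \eqref{eq:ito}, stopped at $\tau_L$, is bounded. It follows that $M_L(w)=v_{\beta_L}(\wb-w)$ and that $\pi^{\beta_L}$ is optimal for $-L<w<c/r$.

\begin{proposition}\label{prop:floor}
If $f$ is regularly varying, then $M_L(w)\to V(w)\in[0,\infty]$ as $L\to\infty$, for every $w$. If $0<V<\infty$, then the optimal feedback rules converge pointwise to $\pi^*$ on $(-\infty,c/r)$.
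\end{proposition}

\begin{proof}
Set $\bs=0$ if \eqref{eq:osgood} fails. For $x>0$, we have $\beta\min(x,\wb)^p\le v_\beta(x)\le\beta x^p$. In view of this and Lemma \ref{lem:family}$(d)$, it is enough to prove that $\beta_L\to\bs$.

If $\beta<\bs$, then $v_\beta=O(x)=o(k)$, so $\beta_L>\beta$ for large $L$. Now let $\beta>\bs$, so that $q\le p$. We show that $v_\beta/k\to\infty$, which implies $\beta_L<\beta$ for large $L$. For $q=p$, this is \eqref{eq:qp}. For $q<p$, it suffices to show that $\ell_\beta>0$. Suppose that $\ell_\beta=0$. By \eqref{eq:ellzero},
\[
\frac1{y_\beta(x)}\ge\delta\int_x^\infty\frac{ds}{D_\beta(s)}\ge\frac1C\int_x^\infty\frac{ds}{k(s)}
\]
for large $x$. This is impossible if \eqref{eq:osgood} fails. If \eqref{eq:osgood} holds and $q=1$, then $xy_\beta/k\le Cx/\rho\to0$, so $y_\beta\sim y_{\bs}$ by \eqref{eq:slow} and Lemma \ref{lem:critical}$(ii)$. If $q>1$, then $v_\beta\sim v_{\bs}$ by \eqref{eq:qless}. Both conclusions contradict $y_\beta\ge(\beta/\bs)y_{\bs}$.
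\end{proof}

Close to the threshold, the integral in \eqref{eq:osgood} also gives the exact rate at which the problem degenerates.

\begin{proposition}\label{prop:rate}
Suppose that $f$ is regularly varying with index $1$ and that $I(L)=\int_1^Ldz/f(z)\to\infty$. Then,
\[
\lim_{L\to\infty}\delta\,I(L)\,M_L(w)=
\begin{cases}
\dfrac{c}{rp}\Big(1-\dfrac{rw}{c}\Big)^p, & 0\le w\le c/r,\\[3mm]
\dfrac{c}{rp}-w, & w<0.
\end{cases}
\]
For the area below zero, $I(L)=\log L$.
\end{proposition}

\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\section{Extension}\label{sec:ext}

\subsection{Penalizing debt at death}

Suppose that $\tau_d$ has a continuous, strictly positive density on $[0,\infty)$, as under a Gompertz law. Then, Theorem \ref{thm:test} also holds for the objective $\E f(W_{\tau_d}^-)$. The density is bounded on each $[j,j+1]$, so one only has to adjust the errors in the proof of Proposition \ref{prop:zero}. It is bounded away from zero on $[0,T]$, so the lower bound on $J_T$ in the proof of Proposition \ref{prop:positive} applies.

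The conclusion is false for a deterministic time of death $T$. In the Black-Scholes market, for $x>0$, replicate $X_T=\Lambda{\bf 1}_{\{B_T<-u\}}$, with $\Lambda$ determined by $\E[H_TX_T]=x$. This is a digital payoff of the kind used by \cite{ab19}, and the strategy is tame. Since $H_T\ge e^{\theta u}/C$ on $\{B_T<-u\}$,
\[
\E f(W_T^-)\le f(\Lambda)\,\P(B_T<-u)\le Cx\,\frac{f(\Lambda)}{\Lambda}\,e^{-\theta u}.
\]
As $u\to\infty$, we have $\Lambda\to\infty$ and $\log\Lambda=O(u^2)$. The bound therefore tends to zero whenever $f(z)\le z\exp(o(\sqrt{\log z}))$. This includes penalties of order $z\log^2z$, which satisfy \eqref{eq:osgood}. For them, the lifetime value is positive only because no single strategy is good at all dates.

\subsection{More general lifetimes and markets}

Theorem \ref{thm:test} allows any independent lifetime and random coefficients, but it assumes a non-degenerate Brownian component and finitely many jumps on finite intervals. We have not determined the test in a pure-jump market. The results of Sections \ref{sec:opt} and \ref{sec:prop} are proved only for a Black-Scholes market and an exponential lifetime. Neither \eqref{eq:second} nor the formula in Proposition \ref{prop:kelly} contains $\la$, which suggests that both hold for other lifetimes. We have not proved this.

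\appendix
\section{Proof of Proposition \ref{prop:rate}}\label{app}

Write $v$, $y$, $D$, and $R$ for the solution with $\beta=\beta_L$, and let $x_1=\wb+1$. The constants $C$ below depend neither on $L$ nor on the number $N$ introduced shortly.

By \eqref{eq:betaL} and Lemma \ref{lem:family}$(b)$,
\begin{equation}\label{eq:end}
k(x_L)/\la\le x_L\,y(x_L)\le p\,k(x_L)/\la.
\end{equation}
Because $k$ is non-decreasing, $k(x_L)x_L^{-p}\le p\int_{x_L}^\infty k(s)s^{-p-1}\,ds$. Lemma \ref{lem:family}$(c)$ and regular variation then give
\[
x^{1-p}y(x)\le C\int_x^\infty k(s)s^{-p-1}\,ds\le Ck(x)x^{-p},\qquad x_1\le x\le x_L.
\]
Thus, $xy\le Ck$ and $k/C\le D\le Ck$ on $[x_1,x_L]$.

Fix $N>1$. As $x\to\infty$, $\int_x^{Nx}ds/k(s)\sim(x/k(x))\log N$. Hence, there is an $x_N\ge x_1$, independent of $L$, such that
\[
\frac1{y(x)}\ge\delta\int_x^{Nx}\frac{ds}{D(s)}\ge\frac{x\log N}{C\,k(x)},\qquad x_N\le x\le x_L/N.
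\]
By Lemma \ref{lem:family}$(b)$, $|D/k-1|\le C/\log N$ on this interval. Now consider the identity
\[
\frac1{y(x_1)}=\frac1{y(x_L)}+\delta\int_{x_1}^{x_L}\frac{ds}{D(s)}.
\]
For fixed $N$, the integrals of $1/D$ and $1/k$ over $[x_1,x_N]$ are bounded. Their integrals over $[x_L/N,x_L]$ are $O(x_L/k(x_L))$, and so is $1/y(x_L)$ by \eqref{eq:end}. All of these terms are $o(I(L))$. Let $L\to\infty$ and then $N\to\infty$ to obtain
\begin{equation}\label{eq:slope}
\delta\,I(L)\,y(x_1)\to1.
\end{equation}

In particular, $\beta_L\to0$. For each fixed $s>\wb$, it follows that $R(s)\ge k(s)/(Cy(s))\to\infty$. Since $1/R(s)\le(p-1)/s$, dominated convergence gives
\[
\log\frac{y(x)}{y(\wb)}=\int_{\wb}^x\frac{ds}{R(s)}\to0,
\]
locally uniformly in $x\ge\wb$. By \eqref{eq:slope}, $\delta I(L)y\to1$ locally uniformly on $[\wb,\infty)$. Finally, $v(x)=y(\wb)(\wb/p)(x/\wb)^p$ on $[0,\wb]$, and $v(x)=v(\wb)+\int_{\wb}^xy(s)\,ds$ for $x>\wb$. Substituting $x=c/r-w$ proves the proposition. \hfill$\square$

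\end{document}
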